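\documentclass[10pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\err}{\operatorname{err}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{The Price of Strong Monotonicity for Indivisible Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study \emph{indivisible coalitional games}, in which payoffs count whole objects.
Czarnecki, Korniak, Skibski and Skowron showed how to round the Shapley value in such games with an error below one object.
We ask how small the error can be if the rule must also keep Young's \emph{Strong Monotonicity}.
For positive, convex, or arbitrary integer games, we prove that the efficient, strongly monotone integer values with the null-player property are exactly the \emph{queue values}, which serve players in a fixed order, alone or in pairs.
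With $n\ge3$ players, each of them sometimes gives all $K$ objects to a player whose Shapley value is below $K/(n-1)$.
We then allow up to $\sigma n$ objects to stay unassigned, and measure the worst-case error in large positive games as a fraction of all objects.
As $n$ grows, the best possible error tends to $1$ for $\sigma<1/2$, to $1/2$ for $1/2\le\sigma<1$, and to $0$ for $\sigma=1$.
\end{abstract}

\section{Introduction}

We study the division of identical indivisible objects among $n$ players, when the number of objects that each coalition can claim is known.
This model was introduced by Czarnecki, Korniak, Skibski and Skowron~\cite{CKSS}.
Their \emph{indivisible Shapley value} assigns all objects, gives each player its Shapley value rounded up or down, and lies in the core of every convex integer game.
Our aim is to find out how far such a rule can be improved towards monotonicity.

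As noted in~\cite{CKSS}, two of Shapley's axioms, Symmetry and Additivity, have to be given up for whole objects.
However, the Shapley value has a second classic justification.
Young's \emph{Strong Monotonicity}~\cite{Young} says that a player does not lose when none of its marginal contributions decreases.
In a kidney exchange, a hospital that becomes more useful to every group of partners should not get fewer transplants.
In machine learning, a feature that matters more in every context should not get less credit.
This axiom makes sense for integer payoffs, and it is easy to satisfy: fix an order of the players and pay each one its contribution to its predecessors.

One might hope to combine it with an error of a few objects.
To see how badly this fails, take eleven hospitals and any strongly monotone integer rule that assigns all transplants and gives nothing to hospitals that contribute nothing.
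Our results yield a convex game with $1000$ transplants in which one hospital receives all of them, although its Shapley value is below $100$.

Behind this example is a complete characterization (Theorem~\ref{thm:char}).
On positive, convex, or arbitrary integer games, the only freedom beyond a fixed order is that disjoint pairs of neighbors may share their surplus.
From this we obtain the exact optimal error for $n\ge3$ players and positive games with $K$ objects, which is $K-\frac{K-1}{n-1}-\frac1n$ (Theorem~\ref{thm:exact}).

There is a simple way out: round every Shapley value down and discard what is left.
This rule is strongly monotone and accurate, but it may waste almost one object per player.
Our second main result, Theorem~\ref{thm:tradeoff}, shows that this much waste is asymptotically necessary, and that the trade-off between waste and error is a staircase.
Table~\ref{tab} summarizes it.
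Finally, we show that cutting objects into equal pieces can replace waste only if the number of pieces is exponential in $n$ (Theorem~\ref{thm:pieces}).

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\hline
Number of objects that may be wasted & Best relative error\\
\hline
$0$ & $1-1/(n-1)$\\
at most $n/2-\omega(\log n)$ & $1-o(1)$\\
from $\lfloor (n-1)/2\rfloor$ to $n-2n/\log n$ & $1/2-o(1)$\\
from $n-o(n/\log n)$ to $n-7\log^2 n$ & $o(1)$, but positive\\
at least $n-2$ & $0$\\
\hline
\end{tabular}
\caption{Optimal error of strongly monotone integer values, as a fraction of the number of objects, in the worst case over large positive games. Asymptotic notation refers to $n\to\infty$.}
\label{tab}
\end{table}

\textbf{Related Work}
The closest work is~\cite{CKSS}, from which we take the model, the quota axioms and the view of positive games as lists of jointly owned objects.
That paper does not consider monotonicity, and we know of no earlier lower bound for strongly monotone integer values.
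For real payoffs, Young~\cite{Young} proved that Efficiency, Symmetry and Strong Monotonicity single out the Shapley value.
Without Symmetry there are many solutions, including all random order values~\cite{Weber}; see also~\cite{Khm}.
Young also showed that monotonicity conflicts with the core in general games.
Our lower bounds have a different source: they do not assume the core, and they hold in games where the Shapley value belongs to it.

In apportionment, Balinski and Young~\cite{BY} showed that population monotonicity conflicts with quota.
There, divisor methods restore monotonicity with an error bounded in terms of $n$ alone, whereas our error is linear in the number of objects.
Cembrano et al.~\cite{Cembrano} reconcile the two apportionment axioms by letting the total number of seats vary, which is a relaxation of the same kind as our waste.
Rules built from dictators and pairs also appear, in a different model, in the characterization of resource-monotonic house allocation by Ehlers and Klaus~\cite{EK}.

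We borrow three standard ideas.
Lemma~\ref{lem:rank} derives a ranking from Chernoff's condition on choice functions~\cite{Chernoff}.
Proposition~\ref{prop:upper}(c) uses a random family of approximately min-wise independent permutations~\cite{Broder}.
The first step of Lemma~\ref{lem:gauge} is a duality between uniform approximation and indistinguishable distributions, as used for instance in~\cite{BIVW}.

\section{Preliminaries}

We fix a set of players $N=\{1,\dots,n\}$ with $n\ge2$.
A \emph{game} is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$.
The \emph{marginal contributions} of player $i$ are
\[ \partial_iv(X)=v(X\cup\{i\})-v(X)\qquad\text{for }X\subseteq N\setminus\{i\}. \]
Inequalities between functions are pointwise, $e_i$ is the $i$-th unit vector, $0\in\mathbb N$, and $\log$ has base $2$.

For a nonempty $S\subseteq N$, the \emph{unanimity game} $u_S$ equals $1$ on supersets of $S$ and $0$ elsewhere.
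We shorten $u_{\{i,j\}}$ to $u_{ij}$, and so on.
Every game has a unique expansion $v=\sum_S\Delta_v(S)u_S$, whose coefficients are its \emph{dividends}.
A game is \emph{convex} if every $\partial_iv$ is nondecreasing under inclusion, and \emph{positive} if no dividend is negative.
Positive games are convex.

A \emph{value} $\varphi$ on a class of games maps each game $v$ of the class to a vector $\varphi(v)\in\mathbb R^N$.
If $S^\pi_i$ is the set of predecessors of $i$ in a permutation $\pi$, then the \emph{Shapley value}~\cite{Shapley} is
\[ SV_i(v)=\frac1{n!}\sum_\pi\partial_iv(S_i^\pi)=\sum_{S\ni i}\frac{\Delta_v(S)}{|S|}. \]
The following axioms range over all players $i$ and all games $v,w$ of the class.

\begin{description}[itemsep=1pt,parsep=1pt,topsep=3pt]
\item[Efficiency:] $\sum_{j\in N}\varphi_j(v)=v(N)$.
\item[Null-player:] if $\partial_iv=0$, then $\varphi_i(v)=0$.
\item[Strong Monotonicity:] if $\partial_iv\ge\partial_iw$, then $\varphi_i(v)\ge\varphi_i(w)$.
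\end{description}

As in Young's definition, $v(N)$ and $w(N)$ may differ.
Under Strong Monotonicity, $\varphi_i(v)$ depends only on $\partial_iv$.
In particular, adding $u_S$ to a game changes no payoff outside $S$ and lowers no payoff inside $S$.

\section{Strongly Monotone Indivisible Values}

From now on, games are \emph{integer indivisible games} in the sense of~\cite{CKSS}: all $v(S)$ are integers and $v(N)\in\mathbb N$.
A positive game is then a collection of $v(N)$ \emph{objects}, of which $\Delta_v(S)$ are jointly owned by $S$.
A value is \emph{indivisible} if its payoffs are integers.
Closeness to the Shapley value is expressed in~\cite{CKSS} by two axioms, which together imply Null-player.

\begin{description}[itemsep=1pt,parsep=1pt,topsep=3pt]
\item[Lower Quota:] $\varphi_i(v)\ge\lfloor SV_i(v)\rfloor$.
\item[Upper Quota:] $\varphi_i(v)\le\lceil SV_i(v)\rceil$.
\end{description}

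Three players and three objects are enough to see a conflict.

\begin{example}
Suppose that an indivisible value satisfies Efficiency, Strong Monotonicity and both quota axioms.
Then $\varphi(3u_{123})=(1,1,1)$ and, after renaming, $\varphi(2u_{123})=(1,1,0)$ and $\varphi(u_{123})=(1,0,0)$.
So player $1$ also gets the object in $u_{12}$ and in $u_{13}$.
In $2u_{123}+u_{13}$, player $2$ gets one object and player $3$ at least one, which leaves at most one for player $1$.
Hence in $u_{123}+u_{13}$ player $1$ gets at most one object, player $2$ gets none, and player $3$ gets at least one.

Who gets the object in $u_{23}$?
If it is player $2$, then nothing is left for player $3$ in $u_{13}+u_{23}$, where it contributes at least as much as in $u_{123}+u_{13}$.
If it is player $3$, then nothing is left for player $2$ in $u_{12}+u_{23}$, where it contributes at least as much as in $2u_{123}$.
Both cases violate Strong Monotonicity.
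\hfill$\lrcorner$
\end{example}

We therefore relax both Efficiency and quota.
A value has \emph{waste at most $s$} if
\[ 0\le v(N)-\sum_{i\in N}\varphi_i(v)\le s\qquad\text{for every game $v$ of its class.} \]
Its \emph{relative error} is
\[ \err(\varphi)=\limsup_{K\to\infty}\frac1K\max\bigl\{|\varphi_i(v)-SV_i(v)| : i\in N,\ v\text{ positive},\ v(N)=K\bigr\}. \]
Any bound on the error that depends only on $n$ gives relative error zero.
For $s\in\mathbb N$, let $\rho(n,s)$ be the infimum of $\err(\varphi)$ over strongly monotone indivisible values on positive games with waste at most $s$.
Lower bounds on $\rho$ carry over, by restriction, to values on any larger class.

\section{Values without Waste}\label{sec:efficient}

In this section, $\varphi$ is an indivisible value that satisfies Efficiency, Null-player and Strong Monotonicity.

\subsection{Adding Objects to Positive Games}

Let us build a positive game one object at a time.
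At every moment, a single ranking of the players decides who gets the next object, whoever its owners are.

\begin{lemma}\label{lem:rank}
For every positive game $v$ there is a unique linear order $\succ_v$ on $N$ such that, for every nonempty $S$, we have $\varphi(v+u_S)=\varphi(v)+e_i$, where $i$ is the highest member of $S$ in $\succ_v$.
\end{lemma}

A fair rule would now send the winner to the bottom of the ranking.
Strong Monotonicity lets the winner drop by at most one place.

\begin{lemma}\label{lem:swap}
Let $v$ be positive and let $i$ be the highest member of $S$ in $\succ_v$.
\begin{enumerate}[label=(\alph*),itemsep=1pt,parsep=1pt,topsep=1pt]
\item The orders $\succ_v$ and $\succ_{v+u_S}$ agree on every pair of players not contained in $S$.
\item Either the two orders are equal, or they differ by a swap of $i$ with the player directly below it, and that player belongs to $S$.
\end{enumerate}
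\end{lemma}

Thus, if all objects are owned by everybody, then only the top two players ever receive anything.
The lemma also reduces arbitrary games to games between two players.

\begin{lemma}\label{lem:unique}
If two indivisible values satisfy the three axioms and agree on all games $tu_{ij}$ with $t\in\mathbb N$, then they agree on all positive games.
\end{lemma}

\subsection{Queue Values}

Take an ordered partition of $N$ into blocks of size one or two.
For each two-player block $\{i,j\}$, take nondecreasing functions $f_i,f_j:\mathbb Z\to\mathbb Z$ with $f_i(0)=f_j(0)=0$ and $f_i(t)+f_j(t)=t$.
Writing $P$ for the union of the blocks before the block of $i$, the corresponding \emph{queue value} is
\[
\psi_i(v)=\begin{cases}
\partial_iv(P)&\text{if the block of $i$ is }\{i\},\\
\partial_iv(P)+f_i\bigl(\partial_iv(P\cup\{j\})-\partial_iv(P)\bigr)&\text{if the block of $i$ is }\{i,j\}.
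\end{cases}
\]
The argument of $f_i$ is symmetric in $i$ and $j$, and we call it the \emph{surplus} of the pair.

\begin{theorem}\label{thm:char}
Consider the class of positive, of convex, or of all integer indivisible games.
An indivisible value on this class satisfies Efficiency, Null-player and Strong Monotonicity if and only if it is a queue value.
\end{theorem}

We can now say exactly how close to the Shapley value these axioms allow us to get.

\begin{theorem}\label{thm:exact}
Let $n\ge3$ and $K\ge1$.
For every indivisible value on positive games that satisfies the three axioms, there are a player $i$ and a positive game $v$ with $K$ objects such that
\[ \varphi_i(v)=K\qquad\text{and}\qquad SV_i(v)=\frac{K-1}{n-1}+\frac1n. \]
One queue value has error at most $K-\frac{K-1}{n-1}-\frac1n$ on all positive games with $K$ objects, for every $K\ge1$.
In particular, $\rho(n,0)=1-\frac1{n-1}$.
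\end{theorem}

\section{Values with Waste}\label{sec:waste}

We now allow objects to stay unassigned.
We first give simple constructions, and then show that they are asymptotically optimal.

\subsection{Rounded Averages of Marginal Contributions}

Fix permutations $\pi_1,\dots,\pi_q$ and define
\begin{equation}\label{eq:avg}
y_i(v)=\frac1q\sum_{l=1}^q\partial_iv(S_i^{\pi_l}),\qquad
\varphi_1(v)=\lceil y_1(v)\rceil,\qquad
\varphi_i(v)=\lfloor y_i(v)\rfloor\quad\text{for }i\ne1.
\end{equation}

\begin{proposition}\label{prop:upper}
On all integer indivisible games, the value~\eqref{eq:avg} satisfies Null-player and Strong Monotonicity and has waste at most $\lfloor(n-1)(1-1/q)\rfloor$.
Suitable permutations give each of the following:
\begin{enumerate}[label=(\alph*),itemsep=1pt,parsep=1pt,topsep=1pt]
\item Lower Quota, Upper Quota and waste at most $n-2$;
\item relative error at most $1/2$ and waste at most $\lfloor(n-1)/2\rfloor$;
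\item relative error at most $\varepsilon$ and waste at most $n-\varepsilon^3n/(8\log n)$, for any given $\varepsilon\in(0,1]$.
\end{enumerate}
\end{proposition}

\subsection{Lower Bounds}

With waste, the rankings of Lemma~\ref{lem:rank} need not exist, so we need a different argument.
Here is its outline.
We set aside a small set $R$ of players, and let every other player share objects only with members of $R$.
Some of the rounding error of such a player can be absorbed by members of $R$, but each member reacts only to the objects it owns.
The parts that cannot be absorbed add up over the players.
So if the waste is small, some player has a payoff close to a function that is additive across disjoint parts of $R$.
We show that, on one part, this payoff depends on only a few marginal contributions.
The player then cannot tell one co-owner from a large group of co-owners.

\begin{proposition}\label{prop:lower}
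Let $q\ge2$ and $k\ge1$ be integers and let $\ell=3kq2^q\lceil\log q\rceil$.
If
\[ s<(1-1/q)\bigl(n-\ell\log(2n)\bigr), \]
then $\rho(n,s)\ge\frac12-\frac1{k+1}$.
If moreover $q=2$, then $\rho(n,s)\ge1-\frac1{k+1}$.
\end{proposition}

To rule out relative error zero, it is enough to find one marginal contribution that a payoff ignores.
For this, a much smaller set $R$ suffices.

\begin{proposition}\label{prop:zero}
If $s\le n-1-6\lceil\log n\rceil(\lceil\log n\rceil+1)$, then $\rho(n,s)\ge1/(4^{n+1}n!)$.
\end{proposition}

Together, the three propositions give the trade-off announced in the introduction.

\begin{theorem}\label{thm:tradeoff}
For all sufficiently large $n$ and all $s\in\mathbb N$:
\begin{enumerate}[label=(\alph*),itemsep=1pt,parsep=1pt,topsep=1pt]
\item $\rho(n,s)\ge1-\frac1{k+1}$ if $k\ge1$ is an integer and $s<n/2-12k\log(2n)$;
\item $\frac12-n^{-1/4}\le\rho(n,s)\le\frac12$ if $\lfloor(n-1)/2\rfloor\le s\le n-2n/\log n$;
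\item $\rho(n,s)\le\varepsilon$ if $\varepsilon\in(0,1]$ and $s\ge n-\varepsilon^3n/(8\log n)$;
\item $\rho(n,s)>0$ if $s\le n-7\log^2n$, and $\rho(n,s)=0$ if $s\ge n-2$.
\end{enumerate}
Consequently,
\[
\lim_{n\to\infty}\rho(n,\lfloor\sigma n\rfloor)=
\begin{cases}1&\text{if }0\le\sigma<1/2,\\ 1/2&\text{if }1/2\le\sigma<1,\\ 0&\text{if }\sigma\ge1.\end{cases}
\]
\end{theorem}

\section{Objects Cut into Pieces}\label{sec:pieces}

Instead of discarding objects, we could keep Efficiency and cut every object into $r$ equal pieces.
Coalition values remain integers, while payoffs become multiples of $1/r$.
For $r=\operatorname{lcm}(1,\dots,n)$, which is less than $3^n$~\cite{Hanson}, the Shapley value itself is feasible.
Exponentially many pieces are also necessary.

\begin{theorem}\label{thm:pieces}
Let $n\ge3$ and let $r$ be a positive integer with $r\le2^{\lfloor(n-3)/2\rfloor}$.
Every efficient, strongly monotone value on positive games with payoffs in $\frac1r\mathbb Z$ has relative error at least $1/(4^{n+1}n!)$.
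\end{theorem}

\section{Conclusions}

We characterized the indivisible values that satisfy Efficiency, Null-player and Strong Monotonicity, and found their optimal distance from the Shapley value on positive games.
For three or more players, no efficient variant of the indivisible Shapley value can be strongly monotone, even if quota is weakened to an error sublinear in the number of objects.
Such an error requires wasting almost one object per player, or cutting objects into exponentially many pieces.

Some questions remain open.
For large $n$, the least waste that permits relative error zero lies between $n-7\log^2n$ and $n-2$, and we have not determined it exactly.
The base of the exponent in Section~\ref{sec:pieces} is also unknown.
Finally, one could require monotonicity only between games with the same number of objects, which is natural for parliaments.

\appendix
\section*{Appendix}

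\section{Supplementary Materials for Section~\ref{sec:efficient}}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
When $u_S$ is added, payoffs outside $S$ stay the same, payoffs inside $S$ do not fall, and the total grows by one.
By integrality, exactly one player $c(S)\in S$ gains one object.
If $i=c(S)\in T\subseteq S$, then $\partial_iu_T\ge\partial_iu_S$, so $c(T)=i$.

Put $i_1=c(N)$, $i_2=c(N\setminus\{i_1\})$, and so on, and let $i_1\succ_v i_2\succ_v\cdots$.
If $i_l$ is the highest member of $S$, then $i_l\in S\subseteq\{i_l,\dots,i_n\}$, and so $c(S)=i_l$.
The order is unique because it is determined by $c$ on pairs.
\end{proof}

We record one consequence.
If the highest members $i$ of $S$ and $i'$ of $T$ in $\succ_v$ are different, then
\begin{equation}\label{eq:two}
\varphi(v+u_S+u_T)=\varphi(v)+e_i+e_{i'}.
\end{equation}
Indeed, the left side dominates both $\varphi(v)+e_i$ and $\varphi(v)+e_{i'}$, and its total is $v(N)+2$.

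\begin{proof}[Proof of Lemma~\ref{lem:swap}]
(a) We have $k\succ_vl$ if and only if $\varphi_k(v+u_{kl})>\varphi_k(v)$.
If $k\notin S$, neither payoff changes when $u_S$ is added.

(b) If $k\ne i$ and $k\succ_vl$, then~\eqref{eq:two} with $T=\{k,l\}$ gives $k\succ_{v+u_S}l$.
So the only possible change is that $i$ moves down.
If $i$ is last, we are done.
Otherwise let $j$ be the player directly below $i$.
If $j\notin S$, then by (a) player $i$ cannot pass $j$, and the order is unchanged.

Now let $j\in S$, and let $k$ be any player below $j$.
By the case just proved, adding $u_{ik}$ to $v$ does not change the order.
Hence $\varphi_i(v+u_{ik}+u_S)=\varphi_i(v)+2=\varphi_i(v+u_S)+1$, which means $i\succ_{v+u_S}k$.
So $i$ can pass only $j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:unique}]
Both values vanish at the zero game and have the same order $\succ_0$, so they agree on games with at most one object.
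Suppose they differ somewhere.
Choose such a positive game $v$ with the fewest objects and, subject to that, with the smallest $\sum_S|S|\Delta_v(S)$.

Take any two objects of $v$, with owner sets $S$ and $T$, and put $w=v-u_S-u_T$.
By minimality, the two values agree at $w$ and have the same order $\succ_w$.
By~\eqref{eq:two}, the sets $S$ and $T$ must have the same highest member $i$.
The player $j$ directly below $i$ must exist and belong to $S\cap T$.
Otherwise one of the two objects would leave the order unchanged, and both values would give both objects to $i$.

Let $\varphi$ be either value.
By Lemma~\ref{lem:swap}(b), the sets $T$ and $\{i,j\}$ have the same highest member in $\succ_{w+u_S}$.
Likewise, $S$ and $\{i,j\}$ have the same highest member in $\succ_{w+u_{ij}}$.
Thus
\[ \varphi(v)=\varphi(w+u_S+u_{ij})=\varphi(w+2u_{ij}). \]
So the values differ at $w+2u_{ij}$, and minimality forces $S=T=\{i,j\}$.
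The two objects were arbitrary, so $v$ is a multiple of $u_{ij}$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:char}}

\begin{proof}
In a queue value, a block $B$ preceded by $P$ receives $v(P\cup B)-v(P)$ in total, which gives Efficiency.
Null-player is immediate, and so is Strong Monotonicity for one-player blocks.
For a block $\{i,j\}$, put $a=\partial_iv(P)$ and $b=\partial_iv(P\cup\{j\})$.
Then $\psi_i(v)=a+f_i(b-a)=b-f_j(b-a)$, which is nondecreasing in both $a$ and $b$.

Conversely, let $\varphi$ satisfy the three axioms.

\smallskip\noindent\emph{Positive games.}
Call a pair with $i\succ_0j$ \emph{shared} if $j\succ_{tu_{ij}}i$ for some $t\in\mathbb N$.
If the pair is not shared, then $i$ gets all objects in every game $tu_{ij}$.
If $i\succ_0k\succ_0j$, then by Lemma~\ref{lem:swap}(a) both comparisons persist in $tu_{ij}$.
So shared pairs are adjacent in $\succ_0$.

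Suppose that $i\succ_0j\succ_0k$ and that $\{i,j\}$ and $\{j,k\}$ are both shared, with witnesses $t$ and $t'$.
Let $v=tu_{ij}+t'u_{jk}$.
Applying Lemma~\ref{lem:swap}(a) while building $v$ from $tu_{ij}$, from $t'u_{jk}$ and from $0$, we get respectively
\[ j\succ_vi,\qquad k\succ_vj,\qquad i\succ_vk. \]
This is a cycle, so shared pairs are disjoint.

Take the shared pairs and the remaining singletons as blocks, ordered from the bottom of $\succ_0$ to the top.
For a shared pair and $t\ge0$, put $f_i(t)=\varphi_i(tu_{ij})$ and $f_j(t)=\varphi_j(tu_{ij})$.
For $t<0$, put $f_i(t)=t$ and $f_j(t)=0$.
By the axioms, this defines a queue value $\psi$.
When two players lie in different blocks, $\psi$ gives all objects of $tu_{ij}$ to the later one.
So $\varphi$ and $\psi$ agree on all games $tu_{ij}$, and Lemma~\ref{lem:unique} applies.

\smallskip\noindent\emph{Additive shifts.}
In the other two classes, Efficiency and Strong Monotonicity give $\varphi(v+u_i)=\varphi(v)+e_i$.
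So we can drop the condition $v(N)\ge0$ by setting $\varphi(v-\sum_ic_iu_i)=\varphi(v)-c$ for $c\in\mathbb N^N$.
This is well defined.
It preserves the axioms, because any two games of the enlarged class can be moved to the original class by the same shift.
Queue values obey the same identity.

\smallskip\noindent\emph{Convex games.}
Let $\psi$ be a queue value that agrees with $\varphi$ on positive games, and hence on their additive shifts.
Fix a convex game $v$ and a player $i$ whose block is preceded by $P$.
Put
\[ w=\partial_iv(\emptyset)\,u_i+\bigl(\partial_iv(P)-\partial_iv(\emptyset)\bigr)u_{P\cup\{i\}}+\bigl(\partial_iv(P\cup\{j\})-\partial_iv(P)\bigr)u_{P\cup\{i,j\}}, \]
where the last term is present only if the block is $\{i,j\}$.
Since $\partial_iv$ is nondecreasing, $w$ is an additive shift of a positive game and $\partial_iw\le\partial_iv$.
Equality holds at $P$ and, for a two-player block, at $P\cup\{j\}$.
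Therefore $\varphi_i(v)\ge\varphi_i(w)=\psi_i(w)=\psi_i(v)$.
This holds for all $i$, so Efficiency gives $\varphi(v)=\psi(v)$.

\smallskip\noindent\emph{All games.}
Let $p=\sum_{S\ne\emptyset}u_S$ and $M\in\mathbb N$.
The map $w\mapsto\varphi(w-Mp)-\varphi(-Mp)$ satisfies the three axioms on positive games, so it agrees there with a queue value $\psi$.
For every $v$ whose dividends are all at least $-M$, we get
\[ \varphi(v)=\psi(v+Mp)-\psi(Mp). \]
The right side is a queue value with the same blocks and with functions $t\mapsto f_i(t+c)-f_i(c)$, where $c$ is the surplus of the pair in $Mp$.
For $t\ge-M$, this function must equal $\varphi_i(tu_{ij})$.
Some ordered partition occurs for infinitely many $M$.
Letting $M\to\infty$ along them shows that $\varphi$ is the queue value with this partition and the functions $t\mapsto\varphi_i(tu_{ij})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

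\begin{proof}
Let $i$ and $j$ be the first and second players in $\succ_0$, and let $v=(K-1)u_{N\setminus\{j\}}+u_N$.
By Lemma~\ref{lem:swap}, the first $K-1$ objects do not change the order.
So $i$ gets all $K$ objects, and its Shapley value is as stated.

For the upper bound, put $c=1-\frac1{n-1}\ge\frac12$.
The claimed error is $E=1-\frac1n+(K-1)c\ge Kc\ge K/2$.
Take the queue value whose last block is a pair with functions $\lceil t/2\rceil$ and $\lfloor t/2\rfloor$, and whose other blocks are singletons.
It splits the $t$ objects owned by both members of the pair between them, and gives every other object to its last owner.

Every player receives the objects it owns alone, so it is at most $K/2$ below its Shapley value.
An object not owned by both members of the pair has at most $n-1$ owners, so it adds at most $c$ to the excess of any player over its Shapley value.
If $t\ge1$, the remaining $t$ objects add at most $\frac{t+1}2-\frac1n\le1-\frac1n+(t-1)c$.
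So no excess is larger than $E$.

Finally, if $\varphi$ is efficient and strongly monotone, then $\varphi-\varphi(0)$ also satisfies Null-player and has the same relative error.
This gives the value of $\rho(n,0)$.
\end{proof}

\section{Supplementary Materials for Section~\ref{sec:waste}}

\subsection{Proof of Proposition~\ref{prop:upper}}

\begin{proof}
Null-player and Strong Monotonicity are clear.
Since $\sum_iy_i=v(N)$, the waste equals
\[ \sum_{i\ne1}(y_i-\lfloor y_i\rfloor)-(\lceil y_1\rceil-y_1). \]
This is an integer that is larger than $-1$ and at most $(n-1)(1-1/q)$.

For $i\in S$, let $p(i,S)$ be the fraction of the permutations in which $i$ is the last member of $S$.
Then $y_i(v)=\sum_{S\ni i}p(i,S)\Delta_v(S)$, so $\err(\varphi)\le\max_{S,\,i\in S}\bigl|p(i,S)-1/|S|\bigr|$.

For (a), take all $n!$ permutations.
For (b), take a permutation and its reverse, so that $p(i,S)\in\{0,\frac12\}$ whenever $|S|\ge2$.

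For (c), let $k=\lceil2/\varepsilon\rceil$ and draw $q=\lceil2\varepsilon^{-2}(k\ln n+1)\rceil\le8\varepsilon^{-3}\log n$ permutations independently and uniformly.
By Hoeffding's inequality, a given $p(i,S)$ differs from $1/|S|$ by more than $\varepsilon/2$ with probability at most $2\exp(-q\varepsilon^2/2)<n^{-k}$.
There are at most $n^k$ pairs $(i,S)$ with $|S|\le k$, so some outcome is accurate for all of them.
If $|S|>k$, choose $S'\subseteq S$ of size $k$ containing $i$.
Then $p(i,S)\le p(i,S')\le\varepsilon$ and $1/|S|\le\varepsilon$, so these two numbers differ by at most $\varepsilon$.
The waste is at most $n-n/q$.
\end{proof}

\subsection{Gauges}

Let $u_\emptyset$ be the constant function $1$ on $2^N$.
For $A\subseteq N$, put
\[ \cP(A)=\Bigl\{\sum_{S\subseteq A}c_Su_S: c_S\in\mathbb N\Bigr\}, \]
where $S=\emptyset$ is allowed.
For $i\notin A$ and $x=\sum c_Su_S\in\cP(A)$, let $x^i=\sum c_Su_{S\cup\{i\}}$.
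This is a positive game with $x(N)$ objects, in which the marginal contributions of $i$ are given by $x$.
For $a\ne i$, the function $\partial_ax^i$ is determined by $\partial_ax$.

For $X\subseteq A$, let $d_{A,X}(Y)$ be $1$ if $Y\cap A=X$ and $0$ otherwise.
Then $d_{A,X}=\sum_{X\subseteq S\subseteq A}(-1)^{|S\setminus X|}u_S$.
To offset the negative coefficients we use $b_A=2^{|A|}\sum_{S\subseteq A}u_S$.
A $0$--$1$ function $h(Y)$ that depends only on $Y\cap A$ is a sum of at most $2^{|A|}$ functions $d_{A,X}$.
Hence
\begin{equation}\label{eq:pad}
b_A+h\in\cP(A)\quad\text{for every such }h.
\end{equation}

Let $\varphi$ be a value on positive games, $i\notin H\subseteq N$, and $g>0$.
A \emph{$g$-gauge for $i$ on $H$} consists of a positive game $w$, an order-preserving map $F$ from $\cP(H)$, with the pointwise order, to a partially ordered set, and a function $\Psi:\cP(H)\to\mathbb R$, such that:
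\begin{enumerate}[label=(G\arabic*),itemsep=2pt,topsep=3pt]
\item $\Psi(x)-\varphi_i(w+x^i)$ is bounded, and $F(x)=F(y)$ implies $\varphi_i(w+x^i)=\varphi_i(w+y^i)$.
\item For all $x\in\cP(H)$, we have $\Psi(x+1)=\Psi(x)+1$ and
\[ \Psi(x+y+z)-\Psi(x+y)-\Psi(x+z)+\Psi(x)=0 \]
whenever $y\in\cP(A)$ and $z\in\cP(B)$ for disjoint $A,B\subseteq H$.
\item Let $x\le y$. If $F(x)=F(y)$, then $|\Psi(y)-\Psi(x)|<g/3$. Otherwise $\Psi(y)-\Psi(x)\ge g$.
\end{enumerate}
For $x\le y$ in $\cP(H)$, we call the step $x\to y$ \emph{idle} if $F(x)=F(y)$.
We will use two facts.
\begin{enumerate}[label=(I\arabic*),itemsep=2pt,topsep=3pt]
\item For $x\le y\le z$, the step $x\to z$ is idle if and only if $x\to y$ and $y\to z$ are both idle.
\item Let $x\in\cP(H)$, let $y\le y'$ lie in $\cP(A)$, and let $z\in\cP(B)$, where $A,B\subseteq H$ are disjoint.
Then $x+y\to x+y'$ is idle if and only if $x+y+z\to x+y'+z$ is idle.
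\end{enumerate}
The first holds because $F$ preserves order.
For the second, (G2) shows that $\Psi$ changes by the same amount in both steps, and by (G3) this amount decides whether a step is idle.

\begin{lemma}\label{lem:gauge}
Let $\varphi$ be a strongly monotone indivisible value on positive games with waste at most $s$.
Let $R\subseteq N$ be nonempty, let $q\ge2$ be an integer, and suppose that $s<(1-1/q)(n-|R|)$.
Put $L=3\lceil\log q\rceil$.
Then there is a player $i\notin R$ such that, for all disjoint $H_1,\dots,H_L\subseteq R$, some $H_t$ carries a $g$-gauge for $i$ with $g>1/q$.
\end{lemma}

\begin{proof}
\emph{Step 1: an additive approximation.}
Let $V$ be the space of finitely supported functions $\nu:\cP(R)\to\mathbb R$ with the $\ell_1$ norm.
Write $\delta_m\in V$ for the indicator of $m$, and $\langle\nu,f\rangle=\sum_m\nu(m)f(m)$.
Call $\nu$ \emph{invisible} if, for every $a\in R$, it sums to zero on every fiber of the map $m\mapsto\partial_am$.
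Invisible functions form a subspace, which contains
\begin{equation}\label{eq:inv}
\delta_{x+1}-\delta_x\qquad\text{and}\qquad\delta_{x+y+z}-\delta_{x+y}-\delta_{x+z}+\delta_x
\end{equation}
for $x\in\cP(R)$, $y\in\cP(A)$, $z\in\cP(B)$ and disjoint $A,B\subseteq R$.
Indeed, for each $a$ we have $\partial_ay=0$ or $\partial_az=0$.

For $i\notin R$, put $r_i(m)=\varphi_i(m^i)-m(N)$.
Let $\theta_i\ge0$ be the supremum of $\langle\nu,r_i\rangle$ over invisible $\nu$ of norm $2$.
We claim that $\sum_{i\notin R}\theta_i\le s$.

Choose such a $\nu_i$ for every $i\notin R$.
It has total sum zero, so it is the difference $\mu_i^+-\mu_i^-$ of two probability distributions.
Draw the $m_i$ independently, either all from $\mu_i^+$ or all from $\mu_i^-$, and let $v=\sum_{i\notin R}(m_i)^i$.
A player $i\notin R$ is null in every summand but its own, so the waste of $v$ is
\[ W=-\sum_{i\notin R}r_i(m_i)-\sum_{a\in R}\varphi_a(v). \]
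For $a\in R$, the payoff $\varphi_a(v)$ is a function of $(\partial_am_i)_{i\notin R}$.
By invisibility and independence, this tuple has the same distribution in both experiments.
Therefore $\sum_i\langle\nu_i,r_i\rangle=\mathbb E^-W-\mathbb E^+W\le s$, which proves the claim.

Fix $i\notin R$ with $\gamma:=1-\theta_i>1/q$.
On the invisible subspace, the functional $\langle\cdot,r_i\rangle$ has norm $\theta_i/2$.
By the Hahn--Banach theorem it extends to a functional $\Lambda$ on $V$ of the same norm.
Put $\eta(m)=-\Lambda(\delta_m)$.
Then $|\eta|\le\theta_i/2$, and $\langle\nu,r_i+\eta\rangle=0$ for every invisible $\nu$.
Applying this to~\eqref{eq:inv}, we see that
\[ \Psi_0(m)=\varphi_i(m^i)+\eta(m) \]
satisfies (G2) on $\cP(R)$.

\smallskip\noindent\emph{Step 2: separating small changes from large ones.}
Given $H_1,\dots,H_L$, let $A_t=H_1\cup\dots\cup H_t$ and $\gamma_t=\gamma(4/3)^{L-t}$ for $0\le t\le L$.
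Let $o_t(m)$ be the oscillation, that is, the supremum minus the infimum, of $\eta$ on $m+\cP(A_t)$.
Take the smallest $t$ for which some $m_0\in\cP(R)$ has $o_t(m_0)\le1-\gamma_t$.
The index $L$ qualifies, and the index $0$ does not, because $\gamma_0\ge\gamma q>1$.
So $1\le t\le L$.
With $g=\gamma_t>1/q$, we have
\begin{equation}\label{eq:osc}
o_t(m_0)\le1-g\qquad\text{and}\qquad o_{t-1}(m)>1-4g/3\quad\text{for all }m\in\cP(R).
\end{equation}

Put $w=(m_0)^i$.
For $x\in\cP(H_t)$, let
\[ \Psi(x)=\Psi_0(m_0+x),\qquad F(x)=\Bigl(\varphi_i\bigl((m_0+x+z)^i\bigr)\Bigr)_{z\in\cP(A_{t-1})}, \]
with vectors ordered coordinatewise.
Strong Monotonicity shows that $F$ preserves order, and (G1) and (G2) are immediate.

For (G3), let $x\le y$ and $\alpha=\Psi(y)-\Psi(x)$.
Since $A_{t-1}$ and $H_t$ are disjoint, (G2) for $\Psi_0$ gives, for every $z\in\cP(A_{t-1})$,
\[ \alpha=\bigl(F(y)_z-F(x)_z\bigr)+\bigl(\eta(m_0+y+z)-\eta(m_0+x+z)\bigr). \]
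If $F(x)\ne F(y)$, then by integrality the first bracket is at least $1$ for some $z$.
By~\eqref{eq:osc} the second is at least $g-1$, so $\alpha\ge g$.
If $F(x)=F(y)$, then the values of $\eta$ on $m_0+y+\cP(A_{t-1})$ are its values on $m_0+x+\cP(A_{t-1})$ shifted by $\alpha$.
Both sets lie in $m_0+\cP(A_t)$, so $o_{t-1}(m_0+x)+|\alpha|\le o_t(m_0)$.
Now~\eqref{eq:osc} gives $|\alpha|<g/3$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

\begin{lemma}\label{lem:few}
Let $(w,F,\Psi)$ be a $g$-gauge for $i$ on $H$ with $g>1/q$, and let $G_1,\dots,G_{2q}\subseteq H$ be disjoint.
Then there are a set $G$ among them, a family $J$ of fewer than $q$ subsets of $G$, and a positive game $w'$ of the form $w+m^i$ with $m\in\cP(H)$, with the following property.
If $x,y\in\cP(G)$ and $y-x$ is a $0$--$1$ function that vanishes on $J$, then
\[ \varphi_i(w'+Kx^i)=\varphi_i(w'+Ky^i)\qquad\text{for all }K\in\mathbb N. \]
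\end{lemma}

\begin{proof}
For $X\subseteq G_l$, an \emph{$X$-step in $G_l$} is a step $b_H+x\to b_H+x+d_{G_l,X}$ where both $x$ and $x+d_{G_l,X}$ lie in $\cP(G_l)$.
Call $G_l$ \emph{mixed} if, for some $X$, it has both an idle and a non-idle $X$-step.

Suppose that all $2q$ sets are mixed.
For each $l$, let $d_l$ be the corresponding function $d_{G_l,X}$, and let $x_l,y_l\in\cP(G_l)$ give an idle and a non-idle step, respectively.
Put $h=\max_ld_l$.
For $I\subseteq Q=\{1,\dots,2q\}$, let
\[ z_I=b_H+\sum_{l\in I}y_l+\sum_{l\notin I}x_l,\qquad D(I)=\Psi(z_I+h)-\Psi(z_I). \]
By~\eqref{eq:pad}, $b_H+h\in\cP(H)$.
Repeated use of (G2) at $b_H$ and at $b_H+h$ shows that $D$ is an affine function of the indicator vector of $I$.
Thus
\[ D(Q)=\sum_{l\in Q}D(\{l\})-(2q-1)D(\emptyset). \]
By (I2), adding $d_1,\dots,d_{2q}$ to $z_\emptyset$ one after another is a sequence of idle steps.
Since $0\le h\le\sum_ld_l$, fact (I1) gives $D(\emptyset)<g/3$.
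Again by (I2), adding $d_l$ to $z_{\{l\}}$ is not idle.
Since $h\ge d_l$, fact (I1) gives $D(\{l\})\ge g$.
Hence $D(Q)>(4q+1)g/3>1+g/3$.
But $h\le1$, so (G3) gives $\Psi(z_Q+h)<\Psi(z_Q+1)+g/3$, that is, $D(Q)<1+g/3$.
This is a contradiction.

Let $G$ be a set that is not mixed.
Let $J$ consist of those $X\subseteq G$ for which no $X$-step is idle; for all other $X$, every $X$-step is idle.
Start from $b_H+Mb_G$ and, in each of $M$ rounds, add the functions $d_{G,X}$ with $X\in J$ one by one.
By~\eqref{eq:pad}, these are $X$-steps, so $\Psi$ grows by at least $M|J|g$.
The total added is pointwise at most $M$, so $\Psi$ grows by less than $M+g/3$.
Letting $M\to\infty$ gives $|J|\le1/g<q$.

Finally, put $w'=w+(b_H+b_G)^i$.
If $x$ and $y$ are as in the statement, then $y-x$ is a sum of distinct functions $d_{G,X}$ with $X\notin J$.
Pass from $b_H+b_G+Kx$ to $b_H+b_G+Ky$ by converting one copy of $x$ at a time, adding these functions one by one.
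By~\eqref{eq:pad}, every step is an $X$-step with $X\notin J$, so it is idle.
The claim follows from (G1).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\varphi$ be a strongly monotone indivisible value with waste at most $s$.
Say that $i$ \emph{beats} $a\ne i$ if $\limsup_K\varphi_i(Ku_{ia})/K\ge1/2$.
The other payoffs in $Ku_{ia}$ do not depend on $K$, so $i$ and $a$ together get $K-O(1)$.
Hence in every pair at least one player beats the other.

We use the usual greedy argument for tournaments.
In every nonempty $U\subseteq N$, some player is beaten by at least half of the others.
Select this player, delete it together with those who beat it, and repeat.
This selects at most $\log(2n)$ players, and every unselected member of $U$ beats one of them.
Run the procedure $\ell$ times, each time on all players not selected so far; the hypothesis implies $\ell\log(2n)<n$, so this is possible.
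We obtain a set $R$ with $|R|\le\ell\log(2n)$ such that every player outside $R$ beats at least $\ell$ members of $R$.

Let $i$ be given by Lemma~\ref{lem:gauge}.
Split $\ell$ members of $R$ beaten by $i$ into $3\lceil\log q\rceil$ sets $H_t$, each consisting of $2q$ groups of size $k2^{q-1}$.
Some $H_t$ carries a $g$-gauge with $g>1/q$, and Lemma~\ref{lem:few} gives $G$, $J$ and $w'$.

Membership in the sets of $J$ divides $G$ into at most $2^{q-1}$ classes.
Choose $S\subseteq G$ of size $k$ within one class, and any $a\in S$.
The function $u_a-u_S$ is $0$--$1$ and vanishes on $J$, so
\[ \varphi_i(w'+Ku_{S\cup\{i\}})=\varphi_i(w'+Ku_{ia})\ge\varphi_i(Ku_{ia}). \]
The game on the left has $K+O(1)$ objects, and the Shapley value of $i$ in it is $K/(k+1)+O(1)$.
Since $i$ beats $a$, we get $\err(\varphi)\ge\frac12-\frac1{k+1}$.

Now let $q=2$, so that $|J|\le1$.
If $u_a$ vanished on $J$, then Lemma~\ref{lem:few} with $x=0$ and $y=u_a$ would make $\varphi_i(w'+Ku_{ia})$ constant, although $i$ beats $a$.
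So $J=\{X\}$ with $a\in X$, and therefore $S\subseteq X$.
Then $1-u_S$ vanishes on $J$, and
\[ \varphi_i(w'+Ku_{S\cup\{i\}})=\varphi_i(w'+Ku_i)=K+O(1), \]
where the last equality follows from (G1) and (G2).
Hence $\err(\varphi)\ge1-\frac1{k+1}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:zero}}

\begin{lemma}\label{lem:ignore}
Suppose that a value $\varphi$ on positive games has a $g$-gauge for $i$ on a set $H$ of size $2k$, where $g\ge2^{1-k}$.
Then $\err(\varphi)\ge\varepsilon_n:=1/(4^{n+1}n!)$.
\end{lemma}

\begin{proof}
Suppose that $\err(\varphi)<\varepsilon_n$.
For $Z\subseteq C\subseteq H$, let $\lambda_{C,Z}\ge1/n!$ be the probability that $S_i^\pi\cap C=Z$ for a uniformly random $\pi$.
Adding $d_{C,Z}$ to the marginal contributions of $i$ raises its Shapley value by $\lambda_{C,Z}$.
Fix $y\in\cP(H)$ and consider the path
\[ y_l=y+Kb_C+l\,d_{C,Z},\qquad l=0,\dots,K. \]
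By~\eqref{eq:pad}, $y_l-y\in\cP(C)$.
The games $w+(y_0)^i$ and $w+(y_K)^i$ have between $K$ and $4^nK+O(1)$ objects.
So (G1) gives, as $K\to\infty$,
\begin{equation}\label{eq:slope}
\bigl|\Psi(y_K)-\Psi(y_0)-\lambda_{C,Z}K\bigr|\le2\varepsilon_n4^nK+O(1)\le\tfrac12\lambda_{C,Z}K+O(1).
\end{equation}

Split $H$ into sets $A$ and $B$ of size $k$.
Choose $X\subseteq A$ and $Y\subseteq B$ with $\lambda_{A,X},\lambda_{B,Y}\le2^{-k}\le g/2$.
Put $h=d_{H,X\cup Y}$, so that $0\le h\le d_{A,X}$ and $h\le d_{B,Y}$.
We claim that $y\to y+h$ is idle whenever both ends lie in $\cP(H)$.

For $(C,Z)=(A,X)$ and large $K$, inequality~\eqref{eq:slope} shows that some step of the path raises $\Psi$ by less than $g$.
So there is $x\in\cP(A)$ with $x+d_{A,X}\in\cP(A)$ such that adding $d_{A,X}$ to $y+x$ is idle.
In the same way, there is $z\in\cP(B)$ with $z+d_{B,Y}\in\cP(B)$ such that adding $d_{B,Y}$ to $y+z$ is idle.
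By (I2), adding $d_{A,X}$ to $y+x+z$ is idle as well.
By (I1), adding $h$ is idle at each of these three points.
Write $D(m)=\Psi(m+h)-\Psi(m)$.
Applying (G2) at $y$ and at $y+h$, and then (G3), we obtain
\[ D(y)=D(y+x)+D(y+z)-D(y+x+z)<3\cdot g/3=g. \]
This proves the claim.

Hence all steps of the path for $(C,Z)=(H,X\cup Y)$ are idle.
By (I1) and (G3), $\Psi(y_K)-\Psi(y_0)<g/3$ for every $K$, which contradicts~\eqref{eq:slope}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:zero}]
Let $q=n$ and $k=\lceil\log n\rceil+1$.
Let $R$ be a union of $3\lceil\log n\rceil$ disjoint sets of size $2k$.
Then $s\le n-1-|R|<(1-1/n)(n-|R|)$.
By Lemma~\ref{lem:gauge}, every strongly monotone indivisible value with waste at most $s$ has a $g$-gauge on one of these sets, with $g>1/n\ge2^{1-k}$.
Apply Lemma~\ref{lem:ignore}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tradeoff}}

\begin{proof}
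All upper bounds come from Proposition~\ref{prop:upper}.
Part (a) is Proposition~\ref{prop:lower} with $q=2$, for which $\ell=24k$.

For the lower bound in (b), use Proposition~\ref{prop:lower} with $q=\lceil\frac23\log n\rceil$ and $k=\lceil n^{1/4}\rceil$.
Then $\ell\log(2n)=O(n^{11/12}\log^3n)$, so for large $n$,
\[ (1-1/q)\bigl(n-\ell\log(2n)\bigr)\ge n-\frac{3n}{2\log n}-\ell\log(2n)>n-\frac{2n}{\log n}. \]

The lower bound in (d) follows from Proposition~\ref{prop:zero}.
The limit follows from (a), (b) and (d), together with $\rho(n,s)\le\rho(n,0)<1$.
\end{proof}

\section{Supplementary Materials for Section~\ref{sec:pieces}}

\begin{proof}[Proof of Theorem~\ref{thm:pieces}]
Let $k=\lfloor(n-1)/2\rfloor$.
Choose a player $i$ and a set $H\subseteq N\setminus\{i\}$ of size $2k$.
We check that $w=0$ and $F(x)=\Psi(x)=\varphi_i(x^i)$ form a $(1/r)$-gauge.

Condition (G1) is trivial.
By Strong Monotonicity, $F$ preserves order, and (G3) holds because payoffs lie in $\frac1r\mathbb Z$.
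By Efficiency,
\[ \Psi(x)=x(N)-\sum_{a\ne i}\varphi_a(x^i), \]
and each $\varphi_a(x^i)$ depends only on $\partial_ax$.
Adding $1$ to $x$ does not change $\partial_ax$.
For $y$ and $z$ as in (G2), one of $\partial_ay$ and $\partial_az$ is zero.
This proves (G2).
Since $1/r\ge2^{1-k}$, Lemma~\ref{lem:ignore} applies.
\end{proof}

\end{document}
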